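# Inference for Structural Accelerated Failure Time Models with Arbitrarily Many Instrument Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactions among independent instruments identify the causal effect in a structural accelerated failure time model, even when every instrument is invalid. Under right censoring, Bu et al. (2026) obtained asymptotic normality when the number $m$ of interactions satisfies $m^3/n\to0$ and the concentration parameter $\mu^2$ is at least of order $m$. We construct an asymptotically normal estimator with no separate growth condition on $m$, and the theory covers its data-driven selection of interactions. For an unrestricted first stage, the estimator is minimax rate optimal and needs only $\mu^2/\sqrt m\to\infty$. If the first stage is bounded and has interactions of order at most $q$, this square-root condition is no longer necessary. With $p$ instruments, the threshold for consistent estimation is of order
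$$\min\left\{\sqrt m,\ (n^{q+1}\log p)^{1/(q+3)}+(n\log p)^{1/2}\right\}.$$
The same estimator is asymptotically normal above this threshold, and no estimator is uniformly consistent below it. For pairwise interactions among polynomially many instruments, the threshold is at most of order $n^{3/5}(\log n)^{1/5}$. No sparsity is assumed.

## 1 Introduction

Mendelian randomization studies of disease onset face right censoring and genetic variants with direct effects on the outcome. Products of independent, centered variants are orthogonal to all additive direct effects, so they can serve as instruments when the variants themselves cannot. Zhang et al. (2025) developed this identification strategy for fully observed outcomes. Bu et al. (2026) extended it to structural accelerated failure time (AFT) models.

The difficulty is the number of products. With $p$ variants, there are $m\asymp p^q$ interactions of orders $2,\dots,q$. The main result of Bu et al. (2026, Theorem 3) states that a generalized empirical likelihood (GEL) estimator is asymptotically normal at rate $\mu$ when
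$$m^3/n\to0,\qquad m/\mu^2=O(1),\qquad \mu\to\infty. \tag{1}$$
If all pairwise interactions are used, (1) requires $p=o(n^{1/6})$. Their algorithm screens the interactions, but their theorem treats the retained set as fixed.

Three lines of earlier work bear on these restrictions. The first studies many weak moments with $m/\mu^2$ bounded (Newey and Windmeijer, 2009; Wang et al., 2025; Zhang et al., 2025). The second concerns linear instrumental variable (IV) regression. There, $\mu^2/\sqrt m\to\infty$ suffices for consistency (Chao and Swanson, 2005), and it is necessary when the first-stage direction is unrestricted (Mikusheva and Sun, 2022). The third allows more instruments than observations, through approximate sparsity or regularization (Belloni et al., 2012; Hansen and Kozbur, 2014). Mikusheva and Sun (2024) note that assumed sparsity can weaken the square-root condition.

This paper uses a property specific to interactions: a bounded polynomial of low degree is close to a function of few variables. That fact is known in Boolean analysis (Dinur et al., 2007), and related structure has been used to learn such polynomials (Eskenazis and Ivanisvili, 2022; Eskenazis et al., 2023). We determine its consequences for causal inference, including a range in which the first stage is too weak to be learned.

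We make three contributions.

1. We replace (1) by a condition on the best candidate set of interactions. Under it, our estimator is asymptotically normal after selection and converges at the rate of that set (Theorem 2).
2. For a bounded first stage of order $q$, we show that a suitable candidate set exists automatically, even when $\mu^2$ is far below $\sqrt m$ (Theorem 3).
3. We prove matching lower bounds. They give the consistency threshold up to constants, and the minimax rate outside a constant-factor window around the transition (Theorem 4 and Corollary 1).

Section 2 gives the model, Section 3 the moment function, and Section 4 the estimator. Sections 5 and 6 contain the upper and lower bounds. Section 7 discusses limitations. Proofs are in the Supplementary Material.

## 2 Structural AFT model with invalid instruments

Let $T$ and $C$ be the log failure and censoring times, $D$ the exposure, and $Z=(Z_1,\dots,Z_p)^\top$ the candidate instruments. We observe $n$ independent copies of $O=(Y,\delta,Z,D)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The outcome model is
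$$T=\beta_0D+h(Z)+\varepsilon,\qquad h(Z)=\sum_{j=1}^p h_j(Z_j),\qquad E(\varepsilon\mid Z)=0. \tag{2}$$
The unknown functions $h_j$ represent invalidity, and all of them may be nonzero. Bu et al. (2026) take them to be linear. We call $F(Z)=E(D\mid Z)$ the first stage. Both $p$ and the law of the data may change with $n$.

**Assumption 1 (Independent instruments).** The variables $Z_1,\dots,Z_p$ are mutually independent.

**Assumption 2 (Censoring).** We have $T\perp C\mid Z,D$. For some $\tau$, $T\le\tau$ and $P(C>\tau\mid Z,D)$ is bounded away from zero.

These are the assumptions of Bu et al. (2026). The support requirement $T\le\tau$ is implicit in their inverse weighting.

Fix an integer $q\ge2$, and let $p\ge q$. Let $\mathcal A$ be a list of $m$ sets $A\subset\{1,\dots,p\}$ with $2\le|A|\le q$. Define
$$X=Z-EZ,\qquad x_A=\prod_{j\in A}x_j,\qquad \mathcal I(x)=(x_A)_{A\in\mathcal A},\qquad \pi=E\{\mathcal I(X)D\}.$$
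For $M\subset\mathcal A$, let $\pi_M$ equal $\pi$ on $M$ and zero elsewhere. Put
$$\mu_n^2=n\|\pi\|^2,\qquad \mu_M^2=n\|\pi_M\|^2,\qquad J_M=\frac{\mu_M^4}{\mu_M^2+|M|}.$$
Here $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_r$ will denote the $L_r$ norm. Under the eigenvalue condition of Bu et al. (2026), $\mu_n^2$ has the same order as their concentration parameter.

## 3 Identification and moment function construction

### 3.1 Centering by independent observations

When $p$ exceeds $n$, the direct effects may not be estimable. We therefore use a moment that removes them exactly.

**Lemma 1.** *Suppose that (2) and Assumption 1 hold and that $Z$ is bounded. Let $\bar Z$ be the average of one or more independent copies of $Z$, independent of $(T,C,Z,D)$. For every integrable function $R$ of $(T,C,Z,D)$,*
$$E\{\mathcal I(Z-\bar Z)R\}=E\{\mathcal I(X)R\}.$$
*This vector vanishes if $R$ is an additive function of $Z$. In particular,*
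$$E\{\mathcal I(Z-\bar Z)(T-\beta D)\}=(\beta_0-\beta)\pi.$$

### 3.2 Adjustment for right censoring

Write $G(u)=P(C\ge u\mid Z,D)$ and $Q(u)=E(T\mid T>u,Z,D)$. Given estimates from an auxiliary sample, define the augmented inverse probability weighted outcome
$$\tilde T=\frac{\delta\{Y-\hat Q(Y)\}}{\hat G(Y)}+\hat Q(-\infty)+\int_{-\infty}^Y\frac{d\hat Q(u)}{\hat G(u)}. \tag{3}$$
This is the adjustment of Bu et al. (2026), applied to $T$ itself; see also Rubin and van der Laan (2007).

Its bias has the usual product form. Suppose that $\hat Q$ is continuous with bounded variation, and that $\hat G$ is a left-continuous survival function bounded below on $(-\infty,\tau]$. Averaging over $C$ and integrating by parts gives
$$E(\tilde T\mid T,Z,D)=T+\int_{u<T}\{T-\hat Q(u)\}\,d(G/\hat G)(u).$$
Hence
$$E(\tilde T-T\mid Z,D)=\int P(T>u\mid Z,D)\{Q(u)-\hat Q(u)\}\,d(G/\hat G)(u). \tag{4}$$

## 4 Estimation procedure

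We learn one linear combination of the interactions and use it as an instrument in a separate sample, following the split-sample principle of Angrist and Krueger (1995). The selection step combines medians of means (Lugosi and Mendelson, 2019) with complexity weights (Barron et al., 1999).

Fix $\rho\in(0,1/8]$ and put $N=\lfloor\rho n\rfloor$. The auxiliary sample consists of two blocks, each of $N$ disjoint pairs of observations. A pair $(O,O')$ gives the vector $W=\mathcal I(Z-Z')D$, whose mean is $\pi$. The other $n_0=n-4N$ observations form the main sample. Divide it into $B=\lfloor n_0/k\rfloor$ groups of size $k\ge2$, where $k^3/n\to0$.

The candidate sets $M$ and their weights $x_M$ are:

- the full list $\mathcal A$, with weight $1$;
- each nonempty $\mathcal A(S)=\{A\in\mathcal A:A\subset S\}$ with $|S|=d\ge2$, with weight $\lceil d\log(e^2p/d)\rceil$.

Since $\binom pd\le(ep/d)^d$, we have $\sum_Me^{-x_M}\le1$. Other candidates with integer weights may be added if this inequality is preserved. Let $\kappa=12^{q/2}K$, where $K$ is the bound in Condition 1 below.

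**Algorithm 1.**

1. On the auxiliary sample, fit (3) and additive functions $\hat a_T(Z)$ and $\hat a_D(Z)$. The latter serve only to reduce variance, and they may be zero.
2. Let $\hat\pi$ be the mean of $W$ in the first block. Set $w_M=\hat\pi_M/\|\hat\pi_M\|$, or any unit vector if $\hat\pi_M=0$.
3. For each candidate with $x_M\le N$, divide the second block into $x_M$ batches of $\lfloor N/x_M\rfloor$ pairs. Let $t_M$ be the median of the batch means of $w_M^\top W$.
4. Let $\hat M$ maximize $\sqrt N\,t_M-8\kappa\sqrt{x_M}$, and set $\hat w=w_{\hat M}$.
5. For observation $i$ in group $b$, let $\bar Z_{-i}$ average the other instrument vectors in that group. With $g_i=\hat w^\top\mathcal I(Z_i-\bar Z_{-i})$, compute
$$U_b=\frac1k\sum_{i\in b}g_i\{\tilde T_i-\hat a_T(Z_i)\},\qquad V_b=\frac1k\sum_{i\in b}g_i\{D_i-\hat a_D(Z_i)\}.$$
6. With $\psi_b(\beta)=U_b-\beta V_b$, report
$$\hat\beta=\frac{\sum_bU_b}{\sum_bV_b},\qquad \widehat{\rm se}^{\,2}=\frac{\sum_b\psi_b(\hat\beta)^2}{(\sum_bV_b)^2}.$$

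The procedure does not use the value of $\mu_n$ and inverts no covariance matrix.

## 5 Asymptotic properties

Expectations and norms involving fitted functions are conditional on the auxiliary sample. Fix $K\ge2$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $q$, $K$ and $\rho$.

**Condition 1 (Moments).** For every $j$, $|Z_j|\le1$ and ${\rm Var}(Z_j)\ge1/K$. Also, $|\beta_0|$, $\|T\|_8$ and $\|D\|_8$ are at most $K$.

**Condition 2 (Nuisance functions and nondegeneracy).**

(i) The $L_8$ norms of $\tilde T$, $\hat a_T$ and $\hat a_D$ are $O_p(1)$, and
$$\|E\{\mathcal I(X)(\tilde T-T)\}\|=o_p(n^{-1/2}).$$

(ii) There is a nonrandom function $T^\circ$ of $O$ such that $\|T^\circ\|_8\le K$, $E(T^\circ\mid Z)=E(T\mid Z)$ and $\|\tilde T-T^\circ\|_2=o_p(1)$.

(iii) With $\varepsilon^\circ=T^\circ-\beta_0D-h(Z)$, the matrix $\Omega=E\{\mathcal I(X)\mathcal I(X)^\top(\varepsilon^\circ)^2\}$ has smallest eigenvalue at least $1/K$.

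The coordinates of $\mathcal I(X)$ are orthogonal and have variance at most one. By Bessel's inequality, the bias in (i) is therefore at most the $L_2$ norm of (4). A product of nuisance errors of order $o_p(n^{-1/2})$, in the sense of (4), thus suffices for every $m$. Bu et al. (2026) ask for each $L_2$ error to be $o_p\{(nm)^{-1/4}\}$ and use this to obtain the same bias bound.

The moment bound on $\tilde T$ holds when $\hat G$ is bounded below and $\hat Q$ and its variation are uniformly bounded. If $G$ is known, the bias is zero for any such $\hat Q$. Part (iii) corresponds to their lower eigenvalue condition.

### 5.1 Asymptotic normality after selection

The first result applies to any learned direction.

**Theorem 1.** *Suppose that (2), Assumptions 1–2 and Conditions 1–2 hold. Let $\hat w$ be any unit vector computed from the auxiliary sample.*

*(i) For any sequences $m$, $p$ and $\mu_n$,*
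$$\frac{\sum_b\psi_b(\beta_0)}{\{\sum_b\psi_b(\beta_0)^2\}^{1/2}}\xrightarrow{d}N(0,1).$$

*(ii) If $n(\hat w^\top\pi)^2\to\infty$ in probability, then*
$$\frac{\hat\beta-\beta_0}{\widehat{\rm se}}\xrightarrow{d}N(0,1),\qquad \widehat{\rm se}^{\,2}=\frac{\sigma_n^2\{1+o_p(1)\}}{n_0(\hat w^\top\pi)^2}, \tag{5}$$
*where $\sigma_n^2=k\,{\rm Var}\{\psi_1(\beta_0)\}$ and $\sigma_n^2+\sigma_n^{-2}=O_p(1)$.*

*(iii) If $k\to\infty$ and $\|h-\hat a_T+\beta_0\hat a_D\|_4=o_p(1)$, then $\sigma_n^2=\hat w^\top\Omega\hat w+o_p(1)$.*

Inverting the statistic in (i) gives a confidence set of Anderson–Rubin type that is valid at every identification strength. The next theorem shows that Algorithm 1 finds a strong enough direction.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\hat w$ be given by Algorithm 1. There is a constant $C_0$ with the following property. If a nonrandom sequence of candidates $M=M_n$ satisfies*
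$$J_M\to\infty,\qquad J_M\ge C_0x_M, \tag{6}$$
*then (5) holds and $\widehat{\rm se}=O_p(J_M^{-1/2})$.*

Under (1), the full list satisfies (6) with $J_{\mathcal A}\asymp\mu_n^2$. Theorem 2 therefore gives asymptotic normality at the rate of Bu et al. (2026) throughout their range of $(m,\mu_n)$. Outside that range, only one candidate has to be informative, and the analyst need not know which.

### 5.2 Bounded first stages

From now on, $\mathcal A$ contains all interactions of orders $2,\dots,q$, so that $m\asymp p^q$. For $\mu>0$, define two classes of laws.

- $\mathcal P(\mu)$ consists of the laws satisfying (2), Assumptions 1–2, Condition 1 and $n\|\pi\|^2\ge\mu^2$.
- $\mathcal P_q(\mu)$ is the subclass in which $F$ is a multilinear polynomial of degree at most $q$ and $|F(Z)|\le K$.

The second class covers the exposure model of Bu et al. (2026) with interactions up to order $q$, whenever the exposure is binary or otherwise bounded. Every coefficient may be nonzero. Nevertheless, a few instruments must carry most of the signal.

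**Lemma 2.** *There is a constant $C_1$ such that, for every law in $\mathcal P_q(\mu)$ and every $1\le d\le p$, some set $S$ of $d$ instruments satisfies*
$$\sum_{A\not\subset S}\pi_A^2\le C_1/d.$$

For uniform binary instruments, this is a form of the theorem of Dinur et al. (2007). Our proof for general bounded instruments adapts the derivative argument of Filmus et al. (2016).

The lemma suggests an effective number of instruments $s$. Define
$$s=\min\{p,\lceil n/\mu^2\rceil\},\qquad J(t)=\frac{\mu^4}{\mu^2+t^q}.$$

**Theorem 3.** *Consider Algorithm 1 along any sequence of laws for which Condition 2 holds. There is a constant $C_2$ such that the following statements hold.*

*(i) If the laws belong to $\mathcal P(\mu)$ and $J(p)\to\infty$, then (5) holds and $\widehat{\rm se}=O_p\{J(p)^{-1/2}\}$.*

*(ii) If they belong to $\mathcal P_q(\mu)$, $J(s)\to\infty$ and $J(s)\ge C_2s\log(ep/s)$, then (5) holds and $\widehat{\rm se}=O_p\{J(s)^{-1/2}\}$.*

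Once $p\ge n/\mu^2$, the rate in (ii) does not depend on $p$. The number of instruments then enters only through the logarithm in the condition.

Algorithm 1 searches over subsets. For somewhat stronger interactions, thresholding as in Eskenazis and Ivanisvili (2022) is enough. Put $x=\lceil\log(mn)\rceil$ and $\lambda=8\kappa\sqrt{x/N}$. Estimate each $\pi_A$ by the median of $x$ batch means in the first block. Set estimates of absolute value at most $2\lambda$ to zero, and normalize the resulting vector to obtain $\hat w$. This takes time polynomial in $n$ and $p$.

**Proposition 1.** *Suppose that the laws belong to $\mathcal P_q(\mu)$, Condition 2 holds, and*
$$\frac{\mu^2}{n^{q/(q+1)}\{\log(np)\}^{1/(q+1)}}\to\infty.$$
*For the thresholded direction, (5) holds with $\widehat{\rm se}=O_p(\mu^{-1})$. Under the additional hypotheses of Theorem 1(iii),*
$$\widehat{\rm se}^{\,2}=\frac{\pi^\top\Omega\pi}{n_0\|\pi\|^4}\{1+o_p(1)\}.$$

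This is the variance that would be obtained with the true direction $\pi$. It has no many-moment term, even when $m/\mu^2\to\infty$.

## 6 Lower bounds and the identification threshold

The next theorem applies to all estimators.

**Theorem 4.** *There is a constant $c_0>0$ such that, whenever $\mu^2\le c_0n$,*
$$\inf_{\tilde\beta}\sup_{P\in\mathcal Q}P\left\{|\tilde\beta-\beta_0|\ge c_0\min(1,J_*^{-1/2})\right\}\ge\frac14$$
*in each of the following cases:*

*(i) $\mathcal Q=\mathcal P(\mu)$ and $J_*=J(p)$;*

*(ii) $\mathcal Q=\mathcal P_q(\mu)$ and $J_*=J(s)$;*

*(iii) $\mathcal Q=\mathcal P_q(\mu)$ and $J_*=J(p)$, provided that $J(s)\le c_0s\log(ep/s)$.*

*These bounds already hold for laws with bounded variables, no censoring and $h=0$, for which Condition 2 is satisfied.*

Algorithm 1 is thus minimax rate optimal over $\mathcal P(\mu)$. It is also rate optimal over $\mathcal P_q(\mu)$, except possibly when $J(s)/\{s\log(ep/s)\}$ lies between $c_0$ and $C_2$. In both statements, the classes are restricted to laws satisfying Condition 2.

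**Corollary 1.** *Let $\mu^2\le c_0n$, and put*
$$\Theta=(n^{q+1}\log p)^{1/(q+3)}+(n\log p)^{1/2}.$$
*There are constants $c_3,C_3>0$ with the following properties.*

*(i) If $\mu^2/\sqrt m\to\infty$ or $\mu^2\ge C_3\Theta$, then $\hat\beta$ is consistent and satisfies (5) along every sequence in $\mathcal P_q(\mu)$ for which Condition 2 holds.*

*(ii) If $\mu^2=O(\sqrt m)$ and $\mu^2\le c_3\Theta$, no estimator is uniformly consistent over $\mathcal P_q(\mu)$.*

The table compares the sufficient conditions when all pairwise interactions are used. Its last column uses $\mu^2\lesssim n$.

| Result | First stage | Required strength | Instruments allowed |
|---|---|---|---|
| Bu et al. (2026) | Any order | $\mu^2\gtrsim p^2$, $\mu\to\infty$ | $p=o(n^{1/6})$ |
| Theorem 3(i) | Unrestricted | $\mu^2/p\to\infty$ | $p=o(n)$ |
| Corollary 1 | Bounded, order 2 | $\mu^2\ge C_3\{n^{3/5}(\log p)^{1/5}+(n\log p)^{1/2}\}$ | $\log p$ up to a small multiple of $n$ |

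The transition is abrupt. Take $q=2$ and $p=n$. When $\mu^2$ is a small multiple of $n^{3/5}(\log n)^{1/5}$, the minimax error does not vanish. When it is a large multiple, the error is of order $n^{-1/5}(\log n)^{-2/5}$.

In this example, the direction of $\pi$ cannot be estimated uniformly consistently from the auxiliary sample when $\mu\to\infty$ and $\mu^2=o(n^{2/3})$. Otherwise Theorem 1 would give the rate $\mu^{-1}$, contradicting Theorem 4(ii). Gaussian inference on $\beta_0$ is therefore possible well before the first stage can be learned.

## 7 Discussion

Neither growth restriction in (1) is intrinsic to interaction-based identification under censoring. For bounded first stages of fixed order, even the square-root condition can be dropped, and the required strength then grows only logarithmically with the number of instruments.

The optimality established here concerns rates and thresholds. Our estimator is not the GEL estimator, and under (1) sample splitting and the absence of optimal weighting can make its variance larger by a constant factor. Condition 2 also remains a substantive requirement when censoring depends on many covariates in an unknown way. We have not studied finite sample performance.

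Two questions are left open. One is the exact constant at the transition. The other is whether a polynomial-time procedure can close the gap between the exponents $(q+1)/(q+3)$ in Corollary 1 and $q/(q+1)$ in Proposition 1.

# Supplementary material

## S1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The coordinates of $\bar Z$ are independent, with means $EZ_j$. Given $(T,C,Z,D)$, the mean of $\prod_{j\in A}(Z_j-\bar Z_j)$ is therefore $X_A$. This proves the first identity.

Since $|A|\ge2$, the product of $X_A$ with a function of one instrument contains an independent centered factor, so it has mean zero. The last identity follows from (2). ∎

We use the following standard form of hypercontractivity.

**Lemma S1.** *Let $r\ge2$, and let $\xi_j$ be independent centered variables with $\|\xi_j\|_r\le b_j$. Every multilinear polynomial satisfies*
$$\Big\|\sum_Ac_A\xi_A\Big\|_r^2\le\sum_Ac_A^2\prod_{j\in A}\{(r-1)b_j^2\}.$$

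*Proof.* Rio (2009, Proposition 2.1) shows that $\|U+V\|_r^2\le\|U\|_r^2+(r-1)\|V\|_r^2$ whenever $E(V\mid U)=0$. Write the polynomial as $P_0+\xi_dP_1$, where $P_0$ and $P_1$ do not involve the last variable $\xi_d$. Apply the inequality and induct on $d$. ∎

Fix a unit vector $w$. Within one group, put $g_i=w^\top\mathcal I(Z_i-\bar Z_{-i})$ and $g_i^\circ=w^\top\mathcal I(X_i)$, where $X_i$ is the centered instrument vector of observation $i$.

**Lemma S2.** *We have $\|g_i\|_8+\|g_i^\circ\|_8\lesssim1$ and $\|g_i-g_i^\circ\|_8\lesssim k^{-1/2}$. For any function $R$ of $O$,*
$${\rm Var}\Big\{k^{-1}\sum_{i=1}^kg_iR(O_i)\Big\}\lesssim\|R\|_4^2/k. \tag{S1}$$

*Proof.* Lemma S1 bounds $\|g_i^\circ\|_8$. Put $\Delta=EZ-\bar Z_{-i}$. The same lemma gives $\|\Delta_j\|_8^2\lesssim1/k$. Suppressing the index $i$ on $X$,
$$g_i-g_i^\circ=\sum_Aw_A\sum_{\emptyset\ne A'\subset A}X_{A\setminus A'}\Delta_{A'}.$$
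These are distinct monomials in $2p$ independent centered variables, and each contains a coordinate of $\Delta$. Lemma S1 now gives the remaining norm bounds.

For (S1), write $g_i=g_i^\circ+(g_i-g_i^\circ)$. The first part yields an average of independent terms, with variance at most $\|g_i^\circ\|_4^2\|R\|_4^2/k$. The second yields an average whose $L_2$ norm is at most $\|g_i-g_i^\circ\|_4\|R\|_4$. ∎

*Proof of Theorem 1.* Condition on the auxiliary sample, so that the groups are independent and identically distributed. Write $\psi_b=\psi_b(\beta_0)$ and $\ell=h-\hat a_T+\beta_0\hat a_D$. Then
$$\psi_1=\frac1k\sum_{i=1}^kg_i\{\varepsilon_i^\circ+\ell(Z_i)+\tilde T_i-T_i^\circ\}.$$
Lemma 1, Condition 2 and Hölder's inequality give
$$E\psi_1=o_p(n^{-1/2}),\qquad\|\psi_1\|_4=O_p(1). \tag{S2}$$

We first evaluate $\sigma_n^2$. Interpolation between $L_2$ and $L_8$ gives $\|\tilde T-T^\circ\|_4=o_p(1)$. By (S1), deleting this term changes $\sigma_n$ by $o_p(1)$.

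Given the instruments in the group, the $\varepsilon_i^\circ$ are independent and centered. The two remaining parts of $\psi_1$ are therefore uncorrelated. Since $E(g_1\mid O_1)=g_1^\circ$, the contribution of the first to $\sigma_n^2$ is
$$E\{g_1^2(\varepsilon_1^\circ)^2\}=\hat w^\top\Omega\hat w+E\{(g_1-g_1^\circ)^2(\varepsilon_1^\circ)^2\}.$$
The last term is nonnegative and $O(1/k)$. By (S1), the contribution of $\ell$ is nonnegative and $O(\|\ell\|_4^2)$. Hölder's inequality also gives $\lambda_{\max}(\Omega)\lesssim1$. Thus $\sigma_n^2=O_p(1)$ and $\sigma_n^2\ge1/K-o_p(1)$, and (iii) follows.

The fourth-moment Lyapunov ratio of $\sum_b\psi_b$ is $O_p(k^2/B)=O_p(k^3/n)=o_p(1)$. By (S2), its mean is negligible relative to its standard deviation. Hence
$$\frac{\sum_b\psi_b}{\sigma_n\sqrt{B/k}}\xrightarrow{d}N(0,1). \tag{S3}$$
The variable $(k/B)\sum_b\psi_b^2$ has mean $\sigma_n^2+o_p(1)$ and variance $O_p(k^2/B)$. Therefore
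$$\frac kB\sum_b\psi_b^2=\sigma_n^2+o_p(1). \tag{S4}$$
This proves (i).

For (ii), put $\theta=\hat w^\top\pi$. Lemma 1 and (S1) give $EV_1=\theta$ and ${\rm Var}(V_1)=O_p(1/k)$. Thus
$$B^{-1}\sum_bV_b=\theta+O_p(n^{-1/2})=\theta\{1+o_p(1)\}.$$
Since $\hat\beta-\beta_0=\sum_b\psi_b/\sum_bV_b$, we have $(\hat\beta-\beta_0)^2=O_p\{1/(n\theta^2)\}$. Consequently,
$$\frac kB\sum_b\{\psi_b(\hat\beta)-\psi_b\}^2=(\hat\beta-\beta_0)^2\,\frac kB\sum_bV_b^2=O_p\Big(\frac{1+k\theta^2}{n\theta^2}\Big)=o_p(1).$$
So (S4) also holds with $\psi_b(\hat\beta)$. Together with (S3) and $Bk/n_0\to1$, this gives (5). ∎

## S2 Proof of Theorem 2

Lemma S1, applied to $Z-Z'$ with $r=4$, and Hölder's inequality give ${\rm Var}(w^\top W)\le\kappa^2$ for every unit vector $w$.

**Lemma S3.** *Let $w$ be a fixed unit vector and $1\le x\le N$ an integer. Let $t$ be the median of $x$ batch means of $w^\top W$, each based on $\lfloor N/x\rfloor$ pairs. For $u\ge0$,*
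$$P\{\sqrt N\,|t-w^\top\pi|>\kappa(8\sqrt x+u)\}\le\frac{e^{-x}}{1+u/8}.$$

*Proof.* Each batch has at least $N/(2x)$ pairs. By Chebyshev's inequality, its mean exceeds the stated deviation with probability at most $y^{-2}$, where $y=(8+u/\sqrt x)/\sqrt2$. If the median does so, then at least half the batch means do. This has probability at most
$$(2/y)^x\le e^{-x}\{1+u/(8\sqrt x)\}^{-x}\le e^{-x}/(1+u/8).\qquad∎$$

Condition on the first block and sum these bounds over the candidates. Since $\sum_Me^{-x_M}\le1$, there is a single variable $R_n=O_p(1)$ such that
$$\sqrt N\,|t_M-w_M^\top\pi|\le8\kappa\sqrt{x_M}+R_n$$
for all candidates with $x_M\le N$. By the definition of $\hat M$, every such candidate satisfies
$$\sqrt N\,\hat w^\top\pi\ge\sqrt N\,w_M^\top\pi-16\kappa\sqrt{x_M}-2R_n. \tag{S5}$$

Now take $M$ as in (6). Bessel's inequality gives $J_M\le\mu_n^2\le K^2n$, so $x_M\le N$ if $C_0$ is large enough. Put $a^2=N\|\pi_M\|^2$. Then $a^2\asymp\mu_M^2\ge J_M\to\infty$. The variance bound gives
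$$N\hat\pi_M^\top\pi=a^2+O_p(a).$$

Let $\eta_i=(W_i-\pi)_M$ for the pairs in the first block. Then
$$N\|\hat\pi_M-\pi_M\|^2=\frac1N\sum_i\|\eta_i\|^2+\frac1N\sum_{i\ne j}\eta_i^\top\eta_j.$$
The first term has mean at most $\kappa^2|M|$. Its variance is $O(|M|^2/N)$, because the coordinates of $W$ have bounded fourth moments. The second term has mean zero and variance at most $2\,{\rm tr}\{{\rm Var}(\eta_1)^2\}\le2\kappa^4|M|$. Since $\sqrt{|M|}\le(a^2+|M|)/(2a)$, we obtain
$$N\|\hat\pi_M\|^2\le2a^2+2\kappa^2|M|+o_p(a^2+|M|).$$

There is therefore a constant $c>0$ such that $\sqrt N\,w_M^\top\pi\ge c\sqrt{J_M}$ with probability tending to one. Take $C_0\ge(64\kappa/c)^2$. Then (S5) gives $\sqrt N\,\hat w^\top\pi\ge(c/2)\sqrt{J_M}$ with probability tending to one. Theorem 1(ii) completes the proof. ∎

## S3 Proofs of Lemma 2, Theorem 3 and Proposition 1

*Proof of Lemma 2.* Write $F(Z)=P(X)$, where $P(x)=\sum_{|A|\le q}c_Ax_A$. Orthogonality gives $\pi_A=c_AEX_A^2$, so $|\pi_A|\le|c_A|$.

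Let $[-l_j,u_j]$ be the convex hull of the support of $X_j$. Since $E(u_j-X_j)(X_j+l_j)\ge0$, we have $l_ju_j\ge1/K$. Both $l_j$ and $u_j$ are at most $2$, so both are at least $2a$, where $a=1/(4K)$. By independence, the support of $X$ is a product set. Multilinearity then implies $|P|\le K$ on $[-2a,2a]^p$.

Fix $x\in\{-a,a\}^p$, and put $y_j=a\,{\rm sign}\{\partial_jP(x)\}$. The polynomial $t\mapsto P(x+ty)$ has degree at most $q$ and is bounded by $K$ on $[-1,1]$. Bernstein's inequality for polynomials bounds its derivative at zero by $qK$. Hence
$$\sum_j|\partial_jP(x)|\le qK/a. \tag{S6}$$

Now let $x$ be uniform on $\{-a,a\}^p$. For a multilinear $R$ of degree at most $q$, Lemma S1 gives $\|R\|_4^2\le3^q\|R\|_2^2$. Hölder's inequality gives $\|R\|_2^3\le\|R\|_1\|R\|_4^2$, so $\|R\|_2\le3^q\|R\|_1$.

Put $\iota_j=(\sum_{A\ni j}c_A^2)^{1/2}$. Then $\|\partial_jP\|_2\ge a^{q-1}\iota_j$. Averaging (S6) yields $\sum_j\iota_j\le L$, where $L=3^qqKa^{-q}$. Let $S$ index the $d$ largest values of $\iota_j$. Outside $S$ we have $\iota_j\le L/d$, and therefore
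$$\sum_{A\not\subset S}\pi_A^2\le\sum_{j\notin S}\iota_j^2\le L^2/d.\qquad∎$$

*Proof of Theorem 3.* For (i), apply Theorem 2 to $M=\mathcal A$. Here $x_M=1$ and $J_M\ge J(p)$.

For (ii), fix an integer $L\ge\max(2,2C_1)$ and put $d=\min(p,Ls)$. Choose $S$ by Lemma 2, and let $M=\mathcal A(S)$. Either $d=p$, or $nC_1/d\le\mu^2/2$. In both cases $\mu_M^2\ge\mu^2/2$.

Since $|M|\le d^q$ and $s\le d\le Ls$, we have $J_M\gtrsim J(s)$ and $x_M\lesssim s\log(ep/s)$. Thus (6) holds when $C_2$ is large enough. ∎

*Proof of Proposition 1.* The hypothesis and $\mu^2\le K^2n$ imply $\log(np)=o(n)$. Thus $\lambda\to0$, and $x\le N$ for large $n$. By Lemma S3, all coordinate estimates have error at most $\lambda$ with probability at least $1-1/n$.

On that event, retained coordinates have $|\pi_A|>\lambda$ and discarded ones have $|\pi_A|\le3\lambda$. The thresholded vector $\check\pi$ therefore satisfies
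$$\|\check\pi-\pi\|^2\le9\sum_A\min(\pi_A^2,\lambda^2)\lesssim\lambda^{2/(q+1)}.$$
For the last step, apply Lemma 2 with $d=\min\{p,\lceil\lambda^{-2/(q+1)}\rceil\}$. Interactions within $S$ contribute at most $d^q\lambda^2$. The others contribute at most $C_1/d$, or zero if $d=p$.

By hypothesis, the bound is $o(\|\pi\|^2)$. Hence $\|\hat w-\pi/\|\pi\|\|=o_p(1)$. Theorem 1 and the eigenvalue bounds on $\Omega$ give both conclusions. ∎

## S4 Proof of Theorem 4

### S4.1 Reduction to a second moment

Let $Z$ be uniform on $\{-1,1\}^p$, and write $\langle f,f'\rangle=E\{f(Z)f'(Z)\}$. Given $|f|\le1$ and $\beta\in[0,1]$, generate an uncensored observation of one of two types, chosen by an independent fair coin.

- In the exposure type, $T=0$ and $D\in\{-1,1\}$ has conditional mean $f(Z)$.
- In the outcome type, $D=0$ and $T\in\{-1,1\}$ has conditional mean $\beta f(Z)$.

Then (2) holds with $\beta_0=\beta$ and $h=0$, and $F=f/2$. Conditions 1–2 hold with $\tilde T=T^\circ=T$, $\hat a_T=\hat a_D=0$ and $\Omega=\tfrac12(1+\beta^2)I_m$.

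The next lemma uses a monotonicity argument in the spirit of work on all-or-nothing transitions (Niles-Weed and Zadik, 2020).

**Lemma S4.** *Let $f$ and $f'$ be independent draws from a prior on functions bounded by one, and put*
$$\Psi=\log E\exp(2n\langle f,f'\rangle).$$
*Let $\mathbb M_\beta$ be the mixture law of $n$ observations. Then ${\rm KL}(\mathbb M_\beta\|\mathbb M_0)\le2\beta^2\Psi$.*

*Proof.* Let $a_t$ be the expected squared $L_2$ norm of the posterior mean of $f$ after $t$ observations of exposure type. By Jensen's inequality, $a_t$ is nondecreasing. The divergence of a sign with mean $z$ from a fair sign lies between $z^2/2$ and $z^2$.

Compare the mixture law of $2n$ exposure-type observations with their law under $f=0$. By the chain rule, the divergence is at least $\frac12\sum_{t=0}^{2n-1}a_t\ge na_n/2$. By Jensen's inequality, it is at most the logarithm of the second moment of the likelihood ratio. That logarithm equals $\log E(1+\langle f,f'\rangle)^{2n}\le\Psi$. Thus $na_n\le2\Psi$.

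To compare $\mathbb M_\beta$ with $\mathbb M_0$, condition on the types and reveal the exposure-type observations first. These have the same law under both mixtures. Under $\mathbb M_0$, every later response is a fair sign. Under $\mathbb M_\beta$, its predictive mean is $\beta\bar f(Z)$, where $\bar f$ is the posterior mean given the past.

An outcome-type observation can be simulated from an exposure-type one by multiplying the response by an independent sign with mean $\beta$. The past is therefore a randomized function of at most $n$ exposure-type observations. Jensen's inequality gives $E\|\bar f\|_2^2\le a_n$. The chain rule now yields ${\rm KL}(\mathbb M_\beta\|\mathbb M_0)\le\beta^2na_n\le2\beta^2\Psi$. ∎

Choose $\beta=\min\{1,(4\Psi)^{-1/2}\}$. By Pinsker's inequality, the total variation distance between the mixtures is at most $1/2$. Under one of them, any estimator errs by at least $\beta/2$ with probability at least $1/4$.

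It remains to construct, in each case, a prior whose laws belong to $\mathcal Q$ and for which $\Psi\lesssim1+J_*$.

### S4.2 Parts (ii) and (iii)

We place a random-sign polynomial (Kahane, 1985) on an unknown set of instruments. The overlap calculation parallels that for sparse submatrix detection (Butucea and Ingster, 2013).

Let $d=\min\{p,\lfloor n/(12\mu^2)\rfloor\}$. If $c_0$ is small, then $d\ge q$ and $d\asymp s$. Form $d$ disjoint cells of $r=\lfloor p/d\rfloor$ instruments. Independently choose a uniform index $j_l$ from each cell $l$. With $m_d=\binom dq$ and independent fair signs $\omega_A$, put
$$f(z)=\frac{2\mu}{\sqrt{nm_d}}\sum_{A\subset\{1,\dots,d\},\ |A|=q}\omega_A\prod_{l\in A}z_{j_l}.$$
Hoeffding's inequality and a union bound over the $2^d$ relevant sign patterns give
$$P(\|f\|_\infty>1)\le2^{d+1}e^{-n/(8\mu^2)}\le2^{d+1}e^{-3d/2}\le\tfrac12.$$
Our prior is the law of $f$ conditioned on $\|f\|_\infty\le1$. Every resulting data law has $n\|\pi\|^2=\mu^2$ and belongs to $\mathcal P_q(\mu)$. Conditioning multiplies the expectation defining $\Psi$ by at most four.

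For two unconditioned draws, the number $H$ of cells with the same index is binomial with parameters $d$ and $1/r$. Given the indices, $2n\langle f,f'\rangle$ is $8\mu^2/m_d$ times a sum of $\binom Hq$ independent fair signs. Define
$$\Lambda=m_d\log\cosh(8\mu^2/m_d)\le\min(8\mu^2,\,32\mu^4/m_d)\lesssim J(d).$$
Since $\binom Hq/m_d\le(H/d)^q$,
$$e^\Psi\le4E\exp\{\Lambda(H/d)^q\}. \tag{S7}$$
In particular, $\Psi\le\log4+\Lambda\lesssim1+J(s)$. This proves (ii).

For (iii), note that $s\log(ep/s)\lesssim d\log(er)$. If $c_0$ is small enough, the hypothesis of (iii) implies $\Lambda\le(d/4)\log(er)$. Values $H\le e^3d/r$ contribute at most $\exp(e^{3q}\Lambda/r^q)$ to the expectation in (S7).

For a larger value $H=j$, put $y=rj/d\in(e^3,r]$. Then $P(H=j)\le\binom djr^{-j}\le(e/y)^j$. Because $q\ge2$ and $\log(ey)/y$ decreases on $[1,\infty)$,
$$\Lambda(j/d)^q\le\frac j4\,\frac yr\log(er)\le\frac j4\log(ey).$$
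This value contributes at most $\exp\{j(5-3\log y)/4\}\le e^{-j}$. These contributions sum to less than one, so
$$\Psi\le\log8+e^{3q}\Lambda/r^q.$$
Finally,
$$\frac\Lambda{r^q}\lesssim J(d)\Big(\frac dp\Big)^q=\frac{\mu^4}{\mu^2(p/d)^q+p^q}\le J(p).$$
This proves (iii).

### S4.3 Part (i)

Let $\gamma$ be uniform on the unit sphere of $\mathbb R^m$, and put $P_\gamma=\gamma^\top\mathcal I(Z)$. Define
$$f_\gamma=b\max\{-1,\min(P_\gamma,1)\},\qquad b=16\cdot9^q\mu/\sqrt n.$$
We have $b\le1$ when $c_0$ is small.

Since $EP_\gamma^2=1$ and $EP_\gamma^4\le9^q$, the Paley–Zygmund inequality gives $P(P_\gamma^2\ge1/2)\ge1/(4\cdot9^q)$. Thus
$$\|\pi\|\ge\gamma^\top\pi=\tfrac12\langle P_\gamma,f_\gamma\rangle\ge\frac b{16\cdot9^q}=\frac\mu{\sqrt n}.$$
The resulting laws belong to $\mathcal P(\mu)$.

For an $L$-Lipschitz function $\varphi$ on the sphere, $E\exp\{t(\varphi-E\varphi)\}\le\exp(c\,t^2L^2/m)$ with an absolute constant $c$ (Vershynin, 2018, Theorem 5.1.4 and Proposition 2.5.2). Given $f'$, the map $\gamma\mapsto\langle f_\gamma,f'\rangle$ is odd and $b^2$-Lipschitz. Hence $\Psi\lesssim n^2b^4/m\lesssim\mu^4/m$.

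Trivially, we also have $\Psi\le2nb^2\lesssim\mu^2$. Together these bounds give $\Psi\lesssim J(p)$. ∎

## S5 Proof of Corollary 1

We use $J(t)\asymp\min(\mu^2,\mu^4/t^q)$ and $m\asymp p^q$.

(i) If $\mu^2/\sqrt m\to\infty$, then $J(p)\to\infty$ and Theorem 3(i) applies. Suppose instead that $\mu^2\ge C_3\Theta$. Since $s\le2n/\mu^2$,
$$\frac{J(s)}{s\log p}\gtrsim\min\left\{\frac{\mu^4}{n\log p},\ \frac{\mu^{2(q+3)}}{n^{q+1}\log p}\right\}. \tag{S8}$$
For large $C_3$, this gives $J(s)\ge C_2s\log(ep/s)$. Moreover,
$$J(s)\gtrsim\min(\mu^2,\mu^{2(q+2)}/n^q)\gtrsim n^{2/(q+3)}\to\infty.$$
Theorem 3(ii) therefore applies.

(ii) Choose a fixed $L$ with $\mu^4\le Lp^q$, so that $J(p)\le L$. We show that, for each $n$, Theorem 4 applies with a bounded $J_*$.

Suppose first that $p\ge s^{1+1/(2q)}$. Then $s<p$, so $s\asymp n/\mu^2$ and (S8) also holds with the inequality reversed, up to constants. In addition, $\log(p/s)\ge(\log p)/(2q+1)$. For small $c_3$, the assumption $\mu^2\le c_3\Theta$ thus gives $J(s)\le c_0s\log(ep/s)$. Theorem 4(iii) applies with $J_*\le L$.

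Otherwise, $J(s)\le L(p/s)^q\le L\sqrt s$. If the hypothesis of Theorem 4(iii) holds, we again have $J_*\le L$. If it fails, then $c_0s<L\sqrt s$, so $J(s)\le L^2/c_0$ and Theorem 4(ii) applies.

In every case, the worst-case error exceeds a fixed positive constant with probability at least $1/4$. ∎
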